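\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{ass}{Assumption}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Lip}{\mathrm{Lip}}
\begin{document}

\title{\bf Local Exact Control of Weakly Damped Traffic on Any Number\\ of Distinct Merging Roads by One Ramp Meter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a freeway junction with any number of congested incoming roads, one congested outgoing road and a single ramp meter. Traffic obeys the nonlinear Aw-Rascle-Zhang (ARZ) model with common driver parameters, fixed merging shares, and slow or absent relaxation. Without relaxation, the linearized network cannot be exponentially stabilized once two roads merge. We prove that the nonlinear network can nevertheless be steered exactly to its steady state, locally and without shocks, if and only if no two incoming roads have both the same length and the same steady velocity. The result covers all small compatible Lipschitz perturbations allowed by the conservation of vehicles. If the perturbation and the relaxation rate are at most $\eps$, the control has size $O(\eps)$ and takes time $O(1/\eps)$. For trajectories of this size, the time is of optimal order when two round-trip times are commensurate. The control is computed from the initial state. Its construction applies to general genuinely nonlinear $2\times2$ systems that are driven by one common boundary flux and differ in round-trip time or nonlinearity coefficient.
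\end{abstract}

\section{Introduction}

Stop-and-go waves in congested traffic are commonly described by the ARZ model \cite{AR,Zhang}, a pair of nonlinear hyperbolic equations for density and velocity. On one road, the linearized model can be stabilized by ramp metering \cite{YK}. Yu, Auriol and Krstic \cite{YAK} showed that a meter at the junction of two consecutive roads stabilizes both of them, under a dissipativity condition on the boundary couplings. They proposed this as a step toward road networks, where the main difficulty is that there are fewer actuators than roads.

Later work treats output feedback \cite{YAK2}, general pairs of systems actuated at their junction \cite{RAN}, and general underactuated linear networks \cite{BAB}. These results are linear. The last two assume a stable principal part and a spectral rank condition. For quasilinear networks, the classical exact controllability theory \cite{Li,GuLi} uses a number of controls that grows with the number of branches.

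A merge shows where linearization stops. The meter sends the same signal into every incoming road, so a signal that cancels a wave on one road creates a wave on all the others. In the undamped linear model, waves of nearly equal frequency on two roads cannot be separated at bounded cost. This is the classical obstruction to the simultaneous control of strings \cite{TW,DZ}. If the round-trip times are commensurate, infinitely many modes cannot be controlled at all.

The main contribution of this paper is to show that the nonlinear model does not have this obstruction. Theorem~\ref{thm:general} gives local exact control of any number of undamped or weakly damped, genuinely nonlinear $2\times2$ systems by one common flux. Any two of the systems must differ in their round-trip time or in their nonlinearity coefficient. There is no arithmetic condition on the lengths and no loss of regularity. For ARZ roads with common driver parameters and slow relaxation, the condition says that no two incoming roads share both length and steady velocity, and it is also necessary (Theorem~\ref{thm:traffic}).

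The idea is to use the meter to stretch a small piece of the wave on one road by a large factor $\Lambda$. The pulse that cancels the stretched piece has a slope $\Lambda^2$ times smaller than the original wave. Only $O(\Lambda)$ pulses are needed, so their total effect on the other roads is small, and a fixed point argument removes it.

Several ingredients have known origins. Controlling along an auxiliary trajectory is Coron's return method \cite{Coron}, which was applied to the Aw-Rascle model at a vanishing characteristic speed in \cite{CGW}. We use Lax's integrating factor \cite{Lax} and the Burgers approximation of weak waves \cite{MR}. Lemma~\ref{lem:shear} adapts the saturation method of Agrachev and Sarychev \cite{AS}, and is related to the approximation of Hamiltonian maps by shears \cite{BT}. The combination of stretching, periodization and a fixed point theorem is inspired by Mather's work on diffeomorphism groups \cite{Mather}.

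Section II describes the network and puts it in Riemann coordinates. Section III constructs the control. Section IV gives the traffic theorem and the sharpness results. Section V concludes.

\section{Problem Statement}

The incoming roads $i=1,\dots,N$ occupy $[-L_i,0]$ and the outgoing road $i=0$ occupies $[0,L_0]$. They meet the on-ramp at $x=0$. We write $\|h\|_\Lip=\|h\|_\infty+\|h'\|_\infty$.

\subsection{ARZ PDE model}
The density $\rho_i$, the velocity $v_i$ and the flow $q_i=\rho_iv_i$ satisfy
\begin{equation}\label{arz}
\partial_t\rho_i+\partial_xq_i=0,\qquad
\partial_t(\rho_iw_i)+\partial_x(q_iw_i)=-\nu\rho_i(w_i-v_m),
\end{equation}
where $w_i=v_i+p_i(\rho_i)$ and $p_i(\rho)=v_m(\rho/\rho_{m,i})^\gamma$. As in \cite{YAK}, the equilibrium velocity is $v_m-p_i(\rho)$. The relaxation rate is $\nu=1/\tau\ge0$. The driver parameters $v_m,\gamma>0$ and $\nu$ are common to all roads. The lengths and the maximum densities $\rho_{m,i}$ are arbitrary. For Lipschitz solutions with positive density, \eqref{arz} is equivalent to
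\begin{equation}\label{diag}
\partial_tw+v\,\partial_xw=-\nu(w-v_m),\qquad
\partial_tv-\lambda\,\partial_xv=-\nu(w-v_m),\qquad \lambda=\gamma w-(\gamma+1)v .
\end{equation}

\subsection{Boundary conditions}
Fix flows $q_1^\star,\dots,q_N^\star>0$ and a nominal ramp flow $U^\star\ge0$. Put $q_0^\star=U^\star+\sum_{i\ge1}q_i^\star$ and $\theta_i=q_i^\star/\sum_{k\ge1}q_k^\star$. We impose
\begin{align}
&q_i(-L_i,t)=q_i^\star\quad(i\ge1),\qquad q_0(L_0,t)=q_0^\star,\label{bc1}\\
&\frac{q_1(0,t)}{q_1^\star}=\dots=\frac{q_N(0,t)}{q_N^\star},\qquad w_0(0,t)=\sum_{i\ge1}\theta_iw_i(0,t),\label{bc2}\\
&q_0(0,t)=\sum_{i\ge1}q_i(0,t)+U(t).\label{bc3}
\end{align}
The roads merge in fixed shares, and the ramp flow $U$ is the only control. For $N=1$ and $U^\star=0$ these are the conditions of \cite{YAK}. Averaging $w$ by flow follows \cite{HR}, but we do not modify the pressure law downstream of the merge as is done there.

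\subsection{Steady states and control objective}
The target is a uniform congested state $(\rho_i^\star,v_i^\star)$ with $\rho_i^\star v_i^\star=q_i^\star$, $w_i^\star=v_m$ and $\lambda_i^\star>0$. We want to reach it exactly, in finite time.

An initial state is \emph{compatible} if it is Lipschitz and satisfies \eqref{bc1}--\eqref{bc2}. The normalized vehicle excesses
\[
\mu_i(t)=\frac1{q_i^\star}\int_{-L_i}^0(\rho_i-\rho_i^\star)\,dx,\qquad i=1,\dots,N,
\]
all have the same derivative. Hence the target can be reached only if $\mu_1(0)=\dots=\mu_N(0)$. We call such a state \emph{balanced}.

\subsection{Nonlinear model in Riemann coordinates}
On an incoming road, replace $x$ by $-x$ and set $m=(\rho-\rho^\star)/q^\star$ and $j=1-q/q^\star$. In the variables $(v,w)$ we have $\partial_vq=\lambda/p'\ne0$ and $\partial_wq=v/p'\neq0$. We can therefore choose coordinates $r=r(v)$ and $s=s(w)$, vanishing at the target, in which $j(r,r)=0$ and $\nabla j(0)=(1,-1)$. With $\alpha=1/\lambda$ and $\beta=1/v$, the states $z_i=(r_i,s_i)$ satisfy on $[0,L_i]$
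\begin{align}
&\partial_xr_i+\alpha_i(z_i)\partial_tr_i=\nu_if_i(z_i),\qquad
\partial_xs_i-\beta_i(z_i)\partial_ts_i=\nu_ig_i(z_i),\label{sys}\\
&j_i(z_i(L_i,t))=0,\qquad j_i(z_i(0,t))=y(t),\qquad i=1,\dots,N.\label{sysbc}
\end{align}
We treat the common flux $y$ as the input and recover $U$ in Section IV. Only the following structure is used. The index $i$ is dropped when possible.

\begin{ass}\label{A1}
The functions $\alpha,\beta,f,g,j,m$ are smooth near $0$, with $\alpha,\beta>0$ and $f(0)=g(0)=m(0)=0$. Moreover,
\[
j(r,r)=0,\quad\nabla j(0)=(1,-1),\quad m_r=\alpha j_r,\quad m_s=-\beta j_s,\quad j_rf+j_sg=0 .
\]
\end{ass}

The last three identities say that $\partial_tm+\partial_xj=0$. Thus the masses $\mu_i=\int_0^{L_i}m_i\,dx$ satisfy $\dot\mu_i=y$. The boundary conditions read $s=r$ at $x=L$ and $r=G(s,y)$ at $x=0$, where $G$ is smooth, $G(s,0)=s$ and $G_y(0,0)=1$. The steady states are $r=s=\bar r(x)$ with $\bar r'=\nu f(\bar r,\bar r)=\nu g(\bar r,\bar r)$. A small steady state is determined by its mass, because $m(r,r)$ is increasing.

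Define the round-trip time and the nonlinearity coefficient by
\[
\kappa=L(\alpha+\beta)(0),\qquad c=\frac{\alpha_r+\beta_s}{\alpha+\beta}(0).
\]

\begin{ass}\label{A2}
All $c_i$ are nonzero, and the pairs $(\kappa_i,c_i)$ are distinct.
\end{ass}

For an ARZ road, $\beta_s=0$, and at the target $\alpha_r=\alpha_v/j_v=-(\gamma+1)v(v+\lambda)/\lambda^3$. Hence
\begin{equation}\label{kc}
\kappa_i=\frac{L_i}{v_i^\star}+\frac{L_i}{\lambda_i^\star},\qquad
c_i=-(\gamma+1)\Big(\frac{v_i^\star}{\lambda_i^\star}\Big)^2,\qquad \lambda_i^\star=\gamma v_m-(\gamma+1)v_i^\star .
\end{equation}
Since $c_i$ is strictly monotone in $v_i^\star$, Assumption~\ref{A2} holds exactly when the pairs $(L_i,v_i^\star)$ are distinct.

We use the classical semi-global existence theorem \cite[Ch.~2]{Li} in the following form.
\begin{itemize}
\item[(W)] Let $T>0$ and $0\le\nu_i\le1$. Sufficiently small $C^1$ initial and boundary data, compatible to first order at the corners, give a unique $C^1$ solution on $[0,T]$. Its $C^1$ norm is at most $C_T$ times that of the data. The same holds if $r(0,t)$ is prescribed instead of $j$.
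\end{itemize}
Lipschitz data that are compatible to order zero are uniform limits of such data with comparable norms. They therefore give Lipschitz solutions with the same type of bound. Lipschitz solutions with values near $0$ are unique, forward and backward in time. Indeed, the difference of two solutions solves a linear system with Lipschitz speeds and bounded lower-order terms. At each end, its two components are bounded by constant multiples of each other, so Gronwall's inequality applies to a weighted $L^2$ norm.

\section{Control Design}

Assumptions \ref{A1} and \ref{A2} are in force throughout this section.

\subsection{One round trip}
A \emph{ray} leaves the junction at a time $t$ along $dt/dx=\alpha$, carrying $r$. It is reflected at $x=L$ and returns along $dt/dx=-\beta$, carrying $s$. It reaches the junction at a time $\varphi(t)$ and starts again.

\begin{lem}\label{lem:trip}
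Let $\|z\|_{C^1}\le K\eps$ and $\nu\le\delta\eps$, with $\eps\le\delta\le1$ and $\eps$ small. Write $y=\eps u$. Let $t(\xi)$ be a $C^1$ family of departure times, with primes denoting $d/d\xi$. Put $t_+=\varphi(t)$, $Y=r(0,t)/\eps$, $Y_+=r(0,t_+)/\eps$, and
\[
\Gamma=|t'|+|Y'|,\qquad \Delta=\delta+|u(t)|+|u(t_+)|+\big(|\mu(t)|+|\mu(t_+)|\big)/\eps .
\]
The following hold with constants depending only on $K$ and the system.

(a) At each point of the round trip, finished or not, the carried invariant is $\eps Y+O(\eps^2)$. Its partial derivative in $t$, multiplied by $t'+O(\eps\Gamma)$, equals $\eps Y'+O(\eps^2\Gamma)$. This part does not use the boundary condition at $x=0$.

(b) After the round trip,
\begin{align*}
t_+&=t+\kappa+\eps\kappa cY+O(\eps\Delta),& t_+'&=t'+\eps\kappa cY'+O(\eps\Delta\Gamma),\\
Y_+&=Y+u(t_+)+O(\eps\Delta),& Y_+'&=Y'+(1+O(\eps))\,\dot u(t_+)\,t_+'+O(\eps\Delta\Gamma).
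\end{align*}
\end{lem}

\begin{proof}
On the outward leg, let $J(x)$ and $P(x)$ be the $\xi$-derivatives of the time and of $r$, so that $P=J\,\partial_tr$. Along this leg,
\[
\frac{dr}{dx}=\nu f,\qquad \frac{dJ}{dx}=\alpha_rP+\alpha_sJ\,\partial_ts,\qquad \frac{dP}{dx}=\nu(f_rP+f_sJ\,\partial_ts).
\]
Gronwall's inequality gives $r=\eps Y+O(\nu\eps)$, $J=t'+O(\eps\Gamma)$ and $P=\eps Y'+O(\nu\eps\Gamma)$. The carried value, $J$ and $P$ are unchanged by the reflection. The return leg is symmetric, with $(r,\alpha)$ and $(s,\beta)$ exchanged. This proves (a). The formulas for $Y_+$ and $Y'_+$ follow from $r=G(s,y)$, since $G_s=1+O(|y|)$ and $G_y=1+O(\eps)$.

For $t'_+$, let $B(r,s)=\int_r^s\frac{\alpha_s}{\alpha+\beta}(r,\zeta)\,d\zeta$. On the outward leg $ds/dx=(\alpha+\beta)\partial_ts+\nu g$, so $dB/dx=\alpha_s\partial_ts+O(\nu\eps)$. Therefore
\[
\frac d{dx}\big(e^{-B}J\big)=\eps\alpha_r(0)Y'+O(\eps^2\Gamma).
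\]
Now $B=0$ at $x=L$, and $B=O(\eps|u(t)|)$ at $x=0$. Hence $J(L)=t'+\eps L\alpha_r(0)Y'+O(\eps\Delta\Gamma)$. In the same way, the return leg adds $\eps L\beta_s(0)Y'+O(\eps\Delta\Gamma)$.

For $t_+$, Taylor expansion of $\alpha$ and $\beta$ gives
\[
t_+-t=\kappa+\eps\kappa cY+\alpha_s(0)\int_0^L s|_{\rm out}\,dx+\beta_r(0)\int_0^L r|_{\rm return}\,dx+O(\eps^2).
\]
The form $m\,dx-j\,dt$ is closed and vanishes along $x=L$. Thus $\int_0^L(m-\alpha j)|_{\rm out}\,dx=\mu(t)$ and $\int_0^L(m+\beta j)|_{\rm return}\,dx=\mu(t_+)$. Up to $O(\eps^2)$, these integrands are $(\alpha+\beta)(0)s$ and $(\alpha+\beta)(0)r$. Both integrals in the expansion are therefore $O(\eps\Delta)$.
\end{proof}

\subsection{Kicks and drifts}
Lemma~\ref{lem:trip} suggests a model in which road $i$ is a plane with coordinates $(X,Y)$, the phase and the amplitude of a ray. For a tuple $k=(k_i)$ of $\kappa_i$-periodic functions and for $\sigma\ge0$, define on the $i$th plane
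\[
S_k(X,Y)=(X,Y+k_i(X)),\qquad D_\sigma(X,Y)=(X+\sigma c_iY,Y).
\]
We call $S_k$ a \emph{shear} and $D_\sigma$ a \emph{drift}. Let $P_iu=\sum_{n\in\Z}u(\cdot+n\kappa_i)$. A \emph{kick} is a compactly supported function $u\in C^1(\R)$ with zero integral. It acts by the shear with $k_i=P_iu$. A \emph{program} is a finite sequence of drifts and kicks, applied to all planes at once.

Let $k$ be a tuple of smooth periodic functions with zero means. We call $k$ \emph{attainable} if for every $R\ge1$ there is a program, depending on $a\in\R$, with the following properties. Its drifts do not depend on $a$, and its kicks have the form $u^0+au^1$ with $u^0,u^1$ smooth kicks. For $|a|\le R$, in the $C^1$ norm on the strip $|Y|\le R$ of each plane:
\begin{itemize}
\item[(i)] the map of the program is within $1/R$ of $S_{ak}$;
\item[(ii)] the first component of the map of each initial part of the program is within $1/R$ of $X$.
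\end{itemize}
Property (ii) will prevent shocks.

\begin{lem}\label{lem:shear}
Every tuple of smooth $\kappa_i$-periodic functions with zero means is attainable.
\end{lem}

\begin{proof}
All the maps commute with translation of $X$ by $\kappa_i$, so $C^1$ convergence on strips is preserved by composition. Concatenating programs shows that the attainable tuples form a vector space. This space is closed under $C^1$ limits among smooth tuples. It suffices to attain each trigonometric monomial on each road separately.

For $\omega\ne0$, let $W_\omega$ be the space of $A\in\R^N$ such that $A_i=0$ unless $\omega\kappa_i\in2\pi\Z$, and such that $A\cos(\omega X+\vartheta)$ is attainable for every $\vartheta$.

\emph{Step 1: one frequency.} Take $\chi\in C_c^\infty(\R)$ with integral one, and consider the kick
\[
u(t)=\frac d{dt}\Big[\frac{\chi(t/T)}{\omega T}\sin(\omega t+\vartheta)\Big].
\]
The Fourier coefficients of $P_iu$ are $\hat u(2\pi n/\kappa_i)/\kappa_i$, and $\hat\chi$ decays rapidly. As $T\to\infty$, $P_iu$ thus converges in $C^1$ to $\kappa_i^{-1}\cos(\omega X+\vartheta)$ if $\omega\kappa_i\in2\pi\Z$, and to $0$ otherwise. So $W_\omega$ contains the vector $A^\omega$ with entries $\kappa_i^{-1}\mathbf 1\{\omega\kappa_i\in2\pi\Z\}$.

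\emph{Step 2: products.} The map $S_{-k/\sqrt\sigma}\circ D_\sigma\circ S_{k/\sqrt\sigma}$ sends $(X,Y)$ to
\[
\Big(\tilde X,\;Y+\frac{k_i(X)-k_i(\tilde X)}{\sqrt\sigma}\Big),\qquad \tilde X=X+\sqrt\sigma\,c_ik_i(X)+\sigma c_iY .
\]
As $\sigma\to0$, it converges in $C^1$ on strips to the shear by $-\frac12c_i(k_i^2)'$. Let $A\in W_\omega$ and $\tilde A\in W_{\tilde\omega}$, with $\omega+\tilde\omega\ne0$. Apply this construction successively to
\[
k^{(1)}=aA\cos(\omega X+\vartheta)+\tilde A\cos\tilde\omega X,\qquad
k^{(2)}=aA\sin(\omega X+\vartheta)-\tilde A\sin\tilde\omega X .
\]
The sum of their squares on road $i$ is a constant plus $2aA_i\tilde A_i\cos((\omega+\tilde\omega)X+\vartheta)$. The limit is therefore the shear by
\[
a(\omega+\tilde\omega)c_iA_i\tilde A_i\sin((\omega+\tilde\omega)X+\vartheta),
\]
uniformly for bounded $a$. Fix $\sigma$ small. Each $S_{\pm k^{(l)}/\sqrt\sigma}$ is a product of two attainable shears, which we replace by sufficiently accurate programs. The kicks remain affine in $a$, and (ii) holds because $\tilde X$ is $C^1$-close to $X$. Thus $(c_iA_i\tilde A_i)_i\in W_{\omega+\tilde\omega}$.

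\emph{Step 3: separating the roads.} We show that the $i$th coordinate vector lies in $W_{2\pi n/\kappa_i}$ for all $n\ge1$, by descending induction on the value $\kappa$ of $\kappa_i$. Put $\omega=2\pi/\kappa$ and let $l\ge1$. Start from $A^{(n+l)\omega}$ and apply Step 2 $l$ times with $A^{-\omega}$. We obtain a vector in $W_{n\omega}$ whose $i$th entry is $c_i^l\kappa_i^{-l-1}$ if $\kappa_i$ is an integer multiple of $\kappa$, and $0$ otherwise. The induction hypothesis lets us delete the entries with $\kappa_i>\kappa$. On the roads with $\kappa_i=\kappa$, the numbers $c_i$ are distinct and nonzero. By Vandermonde's determinant, the vectors $(c_i^l)$, $l\ge1$, span all their coordinate vectors.
\end{proof}

\subsection{Stretching and pulses}
Lemma~\ref{lem:shear} gives only approximate control. We now build a family of programs that will make it exact. Set
\[
\bar\kappa=\max_i\kappa_i,\qquad Q=1+\bar\kappa/\min_i\kappa_i,\qquad \Lambda=\lceil80NQ\rceil,\qquad h_i=\kappa_i/(8\Lambda).
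\]
Road $i$ owns $8\Lambda$ \emph{blocks} $b$, centered at the points $\xi_b=\kappa_i+h_i,\kappa_i+2h_i,\dots,2\kappa_i$. For each of them let $I_b=[\xi_b-2h_i,\xi_b+2h_i]$, and choose:
\begin{itemize}
\item a smooth $\chi_b\ge0$ supported in $[\xi_b-h_i,\xi_b+h_i]$, such that the functions $P_i\chi_b$ of road $i$ sum to $1$;
\item a smooth diffeomorphism $\Phi_b$ of $\R$ with $\Phi_b'=\Lambda$ on $I_b$, such that $\Phi_b-\mathrm{id}$ is $\kappa_i$-periodic with zero mean (this is possible since $\Lambda|I_b|=\kappa_i/2$);
\item a smooth $\zeta_b$ of integral one, supported in $\tilde I_b=\Phi_b([\xi_b-\frac32h_i,\xi_b+\frac32h_i])$.
\end{itemize}
On the roads that do not own $b$, the symbol $\Phi_b$ stands for the identity. On every road put $k_b=(\Phi_b-\mathrm{id})/c$ and $\tilde k_b=-k_b\circ\Phi_b^{-1}$. Both have zero mean, because $\int k_b\Phi_b'=\int k_b(1+ck_b')=0$ over a period. The maps
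\[
F_b^+=S_{\tilde k_b}\circ D_1\circ S_{k_b},\qquad F_b^-=S_{k_b}\circ D_1\circ S_{\tilde k_b}
\]
satisfy $F_b^+(\xi,0)=(\Phi_b(\xi),0)$ and $F_b^-(\Phi_b(\xi),0)=(\xi,0)$. They preserve area, so their differentials at these points are
\begin{equation}\label{tri}
\begin{pmatrix}\Phi_b'(\xi)&*\\0&1/\Phi_b'(\xi)\end{pmatrix}
\quad\text{and}\quad
\begin{pmatrix}1/\Phi_b'(\xi)&*\\0&\Phi_b'(\xi)\end{pmatrix}.
\end{equation}

Let $\eta>0$ be small. The constants in $O(\eta)$ and $O(\eta^2)$ depend only on the choices made so far. By Jackson's theorem \cite[Ch.~7]{DL}, there is a convolution operator $\Pi_i$ on $\kappa_i$-periodic functions with
\begin{equation}\label{jackson}
\|e-\Pi_ie\|_\infty\le\eta\|e'\|_\infty,
\end{equation}
whose kernel is a nonnegative trigonometric polynomial of integral one and degree at most $n_\eta=O(1/\eta)$. Let $\mathcal K$ be the set of pairs $(\psi,\ell)$ such that:
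\begin{itemize}
\item each $\psi_b\in C^1(\R)$ is supported in $\tilde I_b$, with $\|\psi_b\|_\infty\le\eta^2$ and $\|\psi_b'\|_\infty\le4\eta/\Lambda^2$;
\item each $\ell_i$ is a $\kappa_i$-periodic trigonometric polynomial of degree at most $n_\eta$, with zero mean and $\|\ell_i'\|_\infty\le\eta$.
\end{itemize}
This set is convex, and precompact in the uniform norm. Bernstein's inequality gives $\|\ell_i''\|_\infty=O(1)$. The \emph{pulse} of block $b$ is the kick $u_b=\psi_b-(\int\psi_b)\zeta_b$. For small $\eta$ it satisfies $\|u_b'\|_\infty\le5\eta/\Lambda^2$.

Given $(\psi,\ell)\in\mathcal K$, consider the following sequence:
\begin{equation}\label{seq}
\text{for each block $b$ in turn, apply $F_b^+$, the pulse $u_b$, and $F_b^-$; finally apply $S_\ell$.}
\end{equation}
We turn it into a program by replacing $S_{k_b}$, $S_{\tilde k_b}$ and $S_\ell$ with programs from Lemma~\ref{lem:shear}. For $S_\ell$ we expand $\ell$ in a basis and use its coefficients as the parameters $a$. The drifts are then independent of $(\psi,\ell)$. The kicks are affine in $(\psi,\ell)$ and are supported in a fixed interval $[-H,H]$. All kicks other than the pulses are bounded in $C^2$, uniformly on $\mathcal K$.

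A program acts on \emph{jets} $(X,Y,X',Y')$ through its tangent map. In particular, a kick $u$ adds $(P_iu)'(X)X'$ to $Y'$. The derivatives of the pulses are not equicontinuous. At pulse $b$ we therefore replace $(P_iu_b)'(X)$ by an arbitrary number $d_b$ with
\begin{equation}\label{db}
|d_b|\le5Q\eta/\Lambda^2 .
\end{equation}
The resulting orbit of $(\xi,0,1,0)$ is called a \emph{model orbit}.

\begin{lem}\label{lem:model}
If $\eta$ is small and the replacement programs are accurate enough, then every model orbit on road $i$ has the following properties, uniformly on $\mathcal K$.

(a) $X'$ stays above a fixed positive constant.

(b) At pulse $b$, $X=\Phi_b(\xi)+O(\eta^2)$ and $X'=\Phi_b'(\xi)+O(\eta)$.

(c) At the end, $X=\xi+O(\eta^2)$ and $Y'=\ell_i'(\xi)+\sum_b\Phi_b'(\xi)^2d_b+O(\eta^2)$.
\end{lem}

\begin{proof}
First use the exact shears in \eqref{seq}. Each pulse changes $Y$ by $O(\eta^2)$ and $Y'$ by $O(\eta)X'$. Between blocks the jet is therefore $(\xi+O(\eta^2),O(\eta^2),1+O(\eta),O(\eta))$. The differentials met along the orbit are those in \eqref{tri}, up to $O(\eta^2)$. This gives (b). It also gives (a), since shears do not change $X'$ and drifts change it affinely. Up to $O(\eta^2)$, block $b$ acts on $Y'$ by
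\[
Y'\;\mapsto\;Y'/\Phi_b'\;\mapsto\;Y'/\Phi_b'+d_b\Phi_b'\;\mapsto\;Y'+(\Phi_b')^2d_b .
\]
The last shear adds $\ell_i'(X)X'=\ell_i'(\xi)+O(\eta^2)$, because $\ell_i''$ is bounded. This gives (c).

The pulses act on bounded sets of jets by uniformly Lipschitz maps. By (i), sufficiently accurate replacements change the jets between the steps of \eqref{seq} by at most $\eta^2$. By (ii), property (a) persists inside each replacement.
\end{proof}

\subsection{Realization by the junction flux}
Fix the programs of Lemma~\ref{lem:model}. Write them as $(\sigma_1,u_1,\dots,\sigma_{l_*},u_{l_*})$, allowing zero drifts and appending a final zero drift and zero kick. Let $\delta>0$. By almost periodicity, the times that lie within $\delta$ of every $\kappa_i\Z$ form a set with bounded gaps. For small $\eps\le\delta$ we can thus choose $0=T_0<T_1<\dots<T_{l_*}=:T_*$ and integers $n_{l,i}$ with
\begin{equation}\label{sched}
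\delta\le\eps(T_l-T_{l-1})-\sigma_l\le2\delta,\qquad|T_l-n_{l,i}\kappa_i|\le\delta .
\end{equation}
The control is
\begin{equation}\label{control}
y(t)=\eps\sum_lu_l(t-T_l).
\end{equation}

Take $C^1$ initial data that are compatible with $y=0$ and satisfy $\|z^0\|_{C^1}+\max_i\nu_i\le\delta\eps$. Label the departure times on road $i$ by an increasing $C^1$ function $t_i$, as follows. On $[0,\kappa_i]$, it is the cubic with values $0,\varphi_i(0)$ and slopes $1,\varphi_i'(0)$ at the two ends. This part depends only on $z^0$. Extend it by $t_i(\xi+\kappa_i)=\varphi_i(t_i(\xi))$. For $\xi\in[0,3\kappa_i]$, the jet of the ray $\xi$ after $n$ round trips consists of
\[
X_n(\xi)=t_i(\xi+n\kappa_i)-n\kappa_i,\qquad Y_n(\xi)=r_i(0,t_i(\xi+n\kappa_i))/\eps
\]
and their derivatives. Writing $T_b$ and $n_{b,i}$ for the time and index of pulse $b$, put
\[
d_b(\xi)=\sum_nu_b'\big(t_i(\xi+n\kappa_i)-T_b\big).
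\]
Passages are at least $\kappa_i/2$ apart and $|\tilde I_b|\le\bar\kappa/2$. This sum therefore has at most $Q$ nonzero terms, and it satisfies \eqref{db}.

\begin{lem}\label{lem:real}
There are constants $K$ and $C$, depending on the programs, such that the following holds on $\mathcal K$ for small $\delta$ and $\eps\le\eps_0(\delta)$. The solution is $C^1$ on $[0,T_*+4\bar\kappa]$, with norm at most $K\eps$. Compare the ray $\xi$ with the model orbit that has $d_b=d_b(\xi)$. At $n=n_{b,i}$, the pair $(X_n,X_n')$ is within $C\delta$ of its model value at pulse $b$. At $n=n_{l_*,i}$, the whole jet is within $C\delta$ of the final model jet.
\end{lem}

\begin{proof}
Suppose that $\|z\|_{C^1}\le K\eps$ on $[0,T]$, and follow a ray up to time $T$. For now the constants may depend on $K$. By (W) and Lemma~\ref{lem:trip}, the initial jet is $(\xi,0,1,0)+O(\delta)$.

Outside the windows $[T_l-H,T_l+H]$ we have $y=0$. We also have $\mu=\mu(0)=O(\delta\eps)$ there, since kicks have zero integral. Hence $\Delta=O(\delta)$, and one round trip acts on the jet as $D_{\eps\kappa_i}$, with error $O(\eps\delta)(1+\Gamma)$. By \eqref{sched}, there are $(\sigma_l+O(\delta))/(\eps\kappa_i)$ round trips in the gap before window $l$. By the discrete Gronwall inequality, they act together as $D_{\sigma_l}$, with error $O(\delta)$.

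A window involves a bounded number of round trips, during which $X$ and $X'$ change by $O(\eps)$. The passage times satisfy
\[
t_i(\xi+n\kappa_i)-T_l=X+(n-n_{l,i})\kappa_i+O(\delta).
\]
Summing Lemma~\ref{lem:trip}(b) shows that $Y$ increases by $P_iu_l(X)+O(\delta)$. For a kick bounded in $C^2$, $Y'$ increases by $(P_iu_l)'(X)X'+O(\delta)$. For pulse $b$, it increases by $d_b(\xi)X'+O(\eps)$. By induction over the finitely many steps, the ray follows its model orbit up to $O(\delta)$. Since $X$ is bounded, the index $n_{l,i}$ is within a bounded number of round trips of window $l$. This proves the comparisons up to time $T$.

Model orbits are bounded and satisfy Lemma~\ref{lem:model}(a). So for small $\delta$, the quantities $|Y_n|$, $|Y_n'|$, $X_n'$ and $1/X_n'$ have bounds independent of $K$, also inside the windows. After time $2\bar\kappa$, every characteristic belongs to one of these rays. Lemma~\ref{lem:trip}(a) and \eqref{sys}, together with (W) for the initial period, give $\|z\|_{C^1}\le K_1\eps$ on $[0,T]$, where $K_1$ is independent of $K$. By (W), the solution extends to $[0,T+1]$ with norm at most $K_2\eps$, where $K_2$ depends only on $K_1$, the kicks and the system. Taking $K=K_2$ and advancing in unit steps completes the proof.
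\end{proof}

\subsection{Exact control}
An initial state for \eqref{sys}--\eqref{sysbc} is \emph{compatible} if it is Lipschitz, $j_i=0$ at $x=L_i$, and all the $j_i$ agree at $x=0$.

\begin{thm}\label{thm:general}
Under Assumptions \ref{A1} and \ref{A2}, there are $C,\eps_0>0$ with the following property. Let $z^0$ be compatible, let $\nu_i\ge0$, and suppose that
\[
\|z^0\|_\Lip+\max_i\nu_i\le\eps,\qquad 0<\eps\le\eps_0 .
\]
Then there is an input $y$ for which \eqref{sys}--\eqref{sysbc} has a global Lipschitz solution with
\[
\|y\|_\Lip+\sup_{t\ge0}\|z(\cdot,t)\|_\Lip\le C\eps .
\]
For $t\ge C/\eps$, the input vanishes and $z_i$ is the steady state of mass $\mu_i(0)-\mu_1(0)$. In particular, $z=0$ from then on if the initial masses are equal.
\end{thm}

\begin{proof}
The constants are chosen in the order $\Lambda$, $\eta$, the programs, $\delta$, $\eps$. We take $\delta$ so small that the errors in Lemma~\ref{lem:real} are at most $\eta^2$. In Steps 1--3 the data are as in that lemma.

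\emph{Step 1: the final profile.} Let $Y_i^*=Y_{n_{l_*,i}}$ on road $i$. Fix a smooth $\vartheta_i\ge0$, supported in $(0,2\kappa_i)$, with $P_i\vartheta_i=1$. Define the periodic function $E_i=P_i(\vartheta_iY_i^*)$. By Lemma~\ref{lem:trip}(b), $Y_i^*(\cdot+\kappa_i)-Y_i^*=O(\eps)$ in $C^1[0,\kappa_i]$. So for small $\eps$, $E_i$ is within $\eta^2$ of $Y_i^*$ in that norm.

For a block $b$ owned by road $i$, let $Z_b(\xi)=t_i(\xi+n_{b,i}\kappa_i)-T_b$. Lemmas \ref{lem:model} and \ref{lem:real} give $Z_b=\Phi_b+O(\eta)$ in $C^1(I_b)$. For small $\eta$ it follows that
\begin{equation}\label{Z}
Z_b'\ge\tfrac34\Lambda\ \text{ on }I_b,\qquad Z_b(\operatorname{supp}\chi_b)\subset\tilde I_b\subset Z_b(\operatorname{int}I_b).
\end{equation}
Since $Z_b$ is increasing, $\psi_b\circ Z_b$ is supported inside $I_b$. We extend it by zero to $\R$ and set
\[
M_i=\Lambda\sum_{b\text{ owned by }i}P_i(\psi_b\circ Z_b),\qquad e_i=M_i+\ell_i-E_i .
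\]
On $I_b$ we have $Z_b'=\Lambda+O(\eta)$ and $\Phi_b'=\Lambda$. Also $u_b'=\psi_b'+O(\eta^2)$. Therefore, on $[0,\kappa_i]$,
\[
M_i'(\xi)=\sum_{b\text{ owned by }i}\Phi_b'(\xi)^2d_b(\xi)+O(\eta^2).
\]
Compare this with Lemma~\ref{lem:model}(c). Up to $O(\eta^2)$, only the blocks of the other roads remain in $e_i'$. There are fewer than $8\Lambda N$ of them, and each has $\Phi_b'=1$. By \eqref{db} and the choice of $\Lambda$,
\begin{equation}\label{key}
\|e_i'\|_\infty\le8\Lambda N\cdot\frac{5Q\eta}{\Lambda^2}+O(\eta^2)\le\frac\eta2+O(\eta^2)\le\eta .
\end{equation}

\emph{Step 2: the fixed point map.} Let $\bar e_i$ be the mean of $e_i$. Define $\mathcal T(\psi,\ell)=(\hat\psi,\hat\ell)$ by
\[
\hat\ell_i=\Pi_ie_i-\bar e_i,\qquad
\hat\psi_b=\Lambda^{-1}\big[\chi_b\,(e_i-\Pi_ie_i)\big]\circ Z_b^{-1}\quad(b\text{ owned by }i),
\]
with $\hat\psi_b$ extended by zero. By \eqref{jackson} and \eqref{key}, the function $e_i-\Pi_ie_i$ is bounded by $\eta^2$ and its derivative by $2\eta$. Also $\|\hat\ell_i'\|_\infty\le\eta$. By \eqref{Z}, $\hat\psi_b$ is supported in $\tilde I_b$, and for small $\eta$,
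\[
\|\hat\psi_b\|_\infty\le\eta^2,\qquad
\|\hat\psi_b'\|_\infty\le\frac{4}{3\Lambda^2}\big(2\eta+\eta^2\|\chi_b'\|_\infty\big)\le\frac{4\eta}{\Lambda^2}.
\]
Thus $\mathcal T$ maps $\mathcal K$ into itself.

The map $\mathcal T$ is continuous in the uniform norm. Indeed, uniform convergence in $\mathcal K$ gives uniform convergence of the inputs \eqref{control}. The solutions then converge uniformly, by the bound $K\eps$, the Arzel\`a-Ascoli theorem and uniqueness. Hence so do the rays, the $E_i$, the $Z_b$ and, by \eqref{Z}, their inverses.

A continuous self-map of a convex precompact set moves some points by arbitrarily little. To see this, compose it with the Schauder projection onto the convex hull of a finite net, and apply Brouwer's theorem. By construction, $\Lambda\sum_bP_i(\hat\psi_b\circ Z_b)+\hat\ell_i=e_i-\bar e_i$, where the sum is over the blocks owned by $i$. Consequently,
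\[
E_i+\bar e_i=\Lambda\sum_bP_i\big((\psi_b-\hat\psi_b)\circ Z_b\big)+\ell_i-\hat\ell_i .
\]
We can therefore make the oscillations $\operatorname{osc}E_i$ simultaneously as small as we wish, with $\eps$, $K$ and $T_*$ fixed.

\emph{Step 3: a flat profile gives a steady state.} The input vanishes on $I=[T_*-\bar\kappa,T_*+3\bar\kappa]$. On road $i$, let $\bar r$ be the steady state with $\bar r(0)=\eps E_i(0)$. Let $d$ be the maximum of $|r-\bar r|$ and $|s-\bar r|$ on $[0,L_i]\times I$. Along a ray, the carried invariant minus $\bar r(x)$ changes at a rate $O(\nu_id)$ during $I$, and it is unchanged by reflections.

Every ray in this region passes the junction at the two times labeled $\xi+n_{l_*,i}\kappa_i$ and $\xi+(n_{l_*,i}+1)\kappa_i$, for some $\xi\in[0,\kappa_i]$. Both times lie in $I$, by Lemmas \ref{lem:model}(c) and \ref{lem:real}. The number $\eps(E_i(\xi)-E_i(0))$ is a convex combination of the values of $r-\bar r$ at these passages. Hence $d\le\eps\operatorname{osc}E_i+O(\nu_id)$, and so $d\le2\eps\operatorname{osc}E_i$.

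\emph{Step 4: conclusion.} Now take data as in the theorem. On $[0,1]$, apply a smooth input of size $O(\eps)$ that matches the initial flux, vanishes near $t=1$, and has integral $-\mu_1(0)$. The state at time $1$ is a uniform limit of $C^1$ states compatible with $y=0$, whose norms plus $\max_i\nu_i$ are at most $C'\eps$.

Apply Steps 1--3 to these states, with $\eps$ replaced by $C'\eps/\delta$ and with $\operatorname{osc}E_i\to0$. A subsequence of the solutions and inputs converges uniformly. The limit is a Lipschitz solution of size $O(\eps)$ that is steady on $I$. We continue it with $y=0$. By \eqref{sched}, $T_*=O(1/\eps)$. The final masses are as stated, because \eqref{control} has zero integral.
\end{proof}

\section{Traffic Control and Sharpness Results}

\subsection{One ramp meter for the whole junction}

\begin{thm}\label{thm:traffic}
Consider the network \eqref{arz}, \eqref{bc1}--\eqref{bc3} and a congested target as in Section II-C.

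(a) Suppose that the pairs $(L_i,v_i^\star)$, $1\le i\le N$, are distinct. Then there are $C,\eps_0>0$ such that the following holds for $0<\eps\le\eps_0$. For every compatible and balanced initial state with
\[
\|(\rho^0-\rho^\star,v^0-v^\star)\|_\Lip+\nu\le\eps,
\]
there is a ramp flow with $\|U-U^\star\|_\Lip\le C\eps$ that puts all $N+1$ roads exactly at the target for $t\ge C/\eps$. The solution stays within $C\eps$ of the target in the Lipschitz norm. If $U^\star>0$, the ramp flow stays positive.

(b) Suppose that two incoming roads have the same length and the same steady velocity. Then, for any $\nu\ge0$, there are smooth, compatible, balanced states arbitrarily close to the target from which no Lipschitz solution with values near the target reaches it.
\end{thm}

\begin{proof}
(a) By \eqref{kc}, Theorem~\ref{thm:general} brings the incoming roads to the target. Condition \eqref{bc2} then prescribes $w_0(0,t)$, with $\|w_0(0,\cdot)-v_m\|_\Lip=O(\eps)$.

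The outgoing road has the form \eqref{sys}, with $r$ a function of $w_0$, $s$ a function of $v_0$, and $j=q_0/q_0^\star-1$. Here $r(0,t)$ is prescribed. For $C^1$ data, suppose that its norm is at most $K\eps$ on $[0,T]$. Lemma~\ref{lem:trip}(a) with $t'=1$, together with (W) for the first round trip, improves this to a bound independent of $K$ when $\eps$ is small. As in Lemma~\ref{lem:real}, the solution is global and of size $O(\eps)$. Approximation extends this to Lipschitz data.

Once $w_0(0,t)=v_m$, \eqref{diag} gives $w_0\equiv v_m$ after one downstream crossing. The outlet condition then gives $v_0\equiv v_0^\star$ after one upstream crossing. Define $U$ by \eqref{bc3}. It has the stated bound, and it is positive if $C\eps_0<U^\star$. For this $U$, the junction conditions express the entering invariants $w_0,v_1,\dots,v_N$ as smooth functions of $U$ and the leaving ones. The weighted $L^2$ estimate therefore shows that our solution is the unique Lipschitz solution near the target.

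(b) We have $q_i/q_i^\star=(v_i/v_i^\star)\big((w_i-v_i)/(v_m-v_i^\star)\big)^{1/\gamma}$. In the variables $(v,w)$, the two roads thus obey the same equations with the same boundary data, whatever $U$ is. If both reach the target, backward uniqueness makes their initial values of $(v,w)$ equal. A perturbation of $v$ in the interior of one road, with $\rho$ unchanged, is compatible and balanced and violates this equality.
\end{proof}

\subsection{Failure of the linear test and optimality of the time}
Part (a) below is the classical obstruction \cite{TW,DZ}, stated in our norm. Part (b) shows that the order $1/\eps$ cannot be improved in general.

\begin{prop}
Let $N\ge2$ and let Assumption~\ref{A1} hold.

(a) Consider the linearization of \eqref{sys}--\eqref{sysbc} with all $\nu_i=0$. There are no $C,\sigma>0$ such that every compatible state with zero masses has a controlled trajectory with $\|z(\cdot,t)\|_\Lip\le Ce^{-\sigma t}\|z^0\|_\Lip$.

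(b) Let $\kappa_1/\kappa_2$ be rational and let $K\ge1$. There is $c_K>0$ such that the following holds for the nonlinear system, for small $\eps$ and $\nu_i\le\eps/2$. Some compatible state with zero masses and norm at most $\eps/2$ cannot reach a steady state before time $c_K/\eps$ along any solution with $\|z(\cdot,t)\|_\Lip\le K\eps$.
\end{prop}

\begin{proof}
In this proof $\alpha_i$ and $\beta_i$ denote their values at $0$. For $\omega_i>0$ with $\omega_i\kappa_i\in2\pi\Z$, put
\[
A_i(t)=e^{-\mathrm i\omega_it}\int_0^{L_i}\big(\alpha_ir_ie^{\mathrm i\omega_i\alpha_ix}+\beta_is_ie^{-\mathrm i\omega_i\beta_ix}\big)\,dx .
\]
Integration by parts gives $\dot A_i=e^{-\mathrm i\omega_it}y$ in case (a), and $\dot A_i=e^{-\mathrm i\omega_it}y+O(\eps^2)$ in case (b). Constant states with $r=s$ have $A_i=0$. Consider the state
\[
r_1=\omega_1^{-1}\cos(\omega_1\alpha_1x),\qquad s_1=\omega_1^{-1}\cos(\omega_1\beta_1x),
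\]
with the other roads at zero. It is compatible, its linearized masses vanish, and its Lipschitz norm is bounded independently of $\omega_1$. It has $A_1(0)=\kappa_1/(2\omega_1)$ and $A_2(0)=0$.

(a) Exponential decay of the state forces $\hat y(\omega_1)=-\kappa_1/(2\omega_1)$ and $\hat y(\omega_2)=0$. It also bounds $\int_0^\infty t|\dot y|\,dt$ independently of $\omega_1$, since $y=(r_1-s_1)(0,t)$. The Fourier transform of $\dot y$ on $[0,\infty)$ is $\mathrm i\omega\hat y(\omega)-y(0)$. Therefore
\[
\kappa_1/2\le|\omega_1-\omega_2|\int_0^\infty t|\dot y|\,dt .
\]
By Dirichlet's theorem, $|\omega_1-\omega_2|$ can be made arbitrarily small. This is a contradiction.

(b) Take $\omega_1=\omega_2$. Multiply the state above by a small fixed multiple of $\eps$, and add a common constant $O(\eps^2)$ to $r_1$ and $s_1$ so that $\mu_1=0$. Then $|A_1-A_2|$ starts at order $\eps$ and changes at a rate $O(\eps^2)$. At a steady state it is $O(\eps^2)$, because such a state is constant up to $O(\eps^2)$. This requires a time of order at least $1/\eps$.
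\end{proof}

\subsection{Control between arbitrary small states}
Reversing time, exchanging $r$ and $s$, and changing the sign of $j$ preserves Assumptions \ref{A1} and \ref{A2}. Two applications of Theorem~\ref{thm:general}, with small $\nu_i$, therefore join any two small compatible states that have the same differences $\mu_i-\mu_1$.

As an example outside traffic, consider the string $\partial_t^2\zeta=\partial_xF(\partial_x\zeta)$ with fixed ends, where $F$ is smooth, $F'(0)>0$ and $F''(0)\ne0$. Let a force act at one interior point. The two pieces have the form \eqref{sys}--\eqref{sysbc}, with $\nu_i=0$, $j=\partial_t\zeta$ and $m=\pm\partial_x\zeta$. The input is the velocity of the actuated point, and the force is recovered from the jump of $F$. The coefficients $c=\mp F''(0)/(2F'(0)^{3/2})$ are nonzero and opposite. So the string is locally exactly controllable in large time, with Lipschitz strain and velocity, from \emph{every} interior point, including the midpoint.

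\section{Concluding Remarks}

Near a congested steady state with slow or absent relaxation and common driver parameters, one ramp meter steers a merge of any number of roads exactly to equilibrium. The only obstructions are the conservation of vehicles and the presence of two incoming roads with equal length and steady velocity. Linearization therefore overstates the number of actuators that such a junction needs for exact control.

The control is computed from the initial state by a compactness argument. It is not a feedback law, and no robustness to delays or measurement errors is claimed. The proof also needs the relaxation rate to be small, because the stretching waves must survive many round trips. Strong relaxation, robust feedback, and networks with unactuated junctions upstream of the meter are not covered.

\end{document}
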